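# The Price of Combining Claim Predictions under Tweedie Deviance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a combination of $K$ claim predictions, trained on $n$ policies, can match the best of them in Tweedie deviance with power $1<p<2$, when means and predictions may be arbitrarily close to zero. The usual price $(\log K)/n$ is unattainable. First, matching the best candidate within a constant factor of the truth costs $K^{p-1}/n$. Second, matching the best candidate that never underprices by more than a constant factor costs $K^{(p-1)/(2-p)}/n$ for $p\le 3/2$ and $(K/n)^{(2-p)/(p-1)}$ for $p\ge 3/2$. Third, matching an arbitrary candidate costs $((\log K)/n)^{2-p}$. For $2\le K\le n^{2-p}$, all three rates are minimax up to constants. One explicit algorithm, tuned to each goal, attains them with leading constant one, assuming only a variance bound on the noise.

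## 1. Introduction

Most auto policies produce no claim in a given year, and a few produce large ones. The compound Poisson–gamma (Tweedie) family describes both features (Jørgensen and de Souza 1994). Its deviance is a standard score for premiums (Denuit et al. 2021).

An insurer with several competing predictions would like a combination that scores about as well as the best one. In classical problems this costs $(\log K)/n$ (Yang 2000; Tsybakov 2003; Catoni 2004). Juditsky et al. (2008) and Audibert (2009) obtained this rate for general losses under exponential-moment conditions. Rigollet (2012) obtained it for the deviance of an exponential family with fixed design, when the curvature of the cumulant function is bounded above and below. Lecué and Rigollet (2014) and Høgsgaard et al. (2026) treated Lipschitz, strongly convex losses. For unbounded losses, Alquier (2021) used non-exponential weights to obtain average regret of order $n^{-1/2}$. A recent preprint (arXiv:2612.25866, Proposition E.6) found cumulative regret of order $n^{1-a}$ for binary outcomes and the proper loss with potential $-u^a$, against constant forecasts. With $a=2-p$, that result has the same exponent of $n$ as our third rate.

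For claim data, Ye et al. (2022) proposed ARM-Tweedie and gave a squared-error bound with remainder $(\log K)/n$. Their proof needs the mean and all candidates to be bounded away from zero. Yet 94% of their training responses are zero, and four of their thirteen candidates are of a type that typically predicts exact zeros. We ask what combination costs once that lower bound is removed. We know of no earlier answer.

This paper makes three contributions. First, we prove lower bounds that are polynomial in $K$, even when one candidate is exactly right. Second, we construct a method that attains them and tolerates heavy-tailed claims. Third, we locate a phase transition at $p=3/2$, the value used by Ye et al.

The results answer three questions. Is it cheap to add candidates? Does the Tweedie power matter? Can one method be optimal whatever the quality of the candidates?

Section 2 sets up the problem, and Section 3 classifies the candidates. Section 4 gives the method and the theorems, and Section 5 returns to the questions. The proofs are in Appendices A and B.

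## 2. General Methodology

### 2.1. Data Model

Fix $1<p<2$ and write
$$q=p-1,\qquad r=2-p,\qquad q+r=1 .$$
We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The covariate $X$ has an unknown distribution $P$, and the claim cost $Y\ge0$ has mean $f(x)=E(Y\mid X=x)$. The candidates $f_1,\dots,f_K$, $K\ge2$, are fixed functions, for instance models fitted on separate data.

The Tweedie law with mean $u$ and dispersion $\sigma^2$ has variance $\sigma^2u^p$ and mass $\exp\{-u^r/(r\sigma^2)\}$ at zero. For $u=0$ it is the point mass at zero. Its individual claims are gamma with shape $r/q$. Our lower bounds use this law, while our upper bounds use only its variance.

### 2.2. Measure of Prediction Accuracy

Let
$$d(u,v)=\frac{uv^{-q}}{q}+\frac{v^r}{r}-\frac{u^r}{qr},\qquad D(f,g)=\int d(f(x),g(x))\,P(dx),$$
with $d(0,0)=0$ and $d(u,0)=\infty$ for $u>0$. Then $2D(f,g)$ is the expected out-of-sample deviance of $g$ minus that of $f$. Also, $d(u,v)/\sigma^2$ is the Kullback–Leibler divergence between the Tweedie laws with means $u$ and $v$.

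**Remark 1.** Since $d(u,v)=\int_v^u(u-t)t^{-p}dt$, deviance and squared error are equivalent on compact subsets of $(0,\infty)$. Near zero they differ: deviance charges without limit for giving a real risk a vanishing premium.

## 3. Quality of the Candidate Predictions

The price depends on which candidates we must match. Fix $L\ge1$. Candidate $k$ is called *eligible* under the following conditions.

- **Scenario 1 (right order of magnitude):** $f/L\le f_k\le Lf$ everywhere.
- **Scenario 2 (no severe underpricing):** $f_k\ge f/L$ everywhere.
- **Scenario 3 (no restriction):** every candidate is eligible.

We are not told which candidates are eligible, and the others may be arbitrarily poor. Table 1 lists the rates to be proved.

**Table 1.** The rate $R(n,K)$.

| Scenario | $1<p\le 3/2$ | $3/2\le p<2$ | Range of the lower bound |
|---|---|---|---|
| 1 | $K^{q}/n$ | $K^{q}/n$ | $K\le n$ |
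| 2 | $K^{q/r}/n$ | $(K/n)^{r/q}$ | $K\le n^{r}$ |
| 3 | $((\log K)/n)^{r}$ | $((\log K)/n)^{r}$ | $K\le 2^n$ |

## 4. Model Combination

### 4.1. Model Combination Methods

#### 4.1.1. Some Existing Methods

**Mixing densities.** For Tweedie data, the progressive mixture of the $K$ conditional densities has excess Kullback–Leibler risk at most $(\log K)/(n+1)$, with no bounds on the means (Yang 2000; Catoni 2004). However, a mixture of Tweedie laws is generally not Tweedie. Theorem 2 shows that this guarantee cannot survive the reduction to a single premium.

**ARM-Tweedie.** Algorithm 1 of Ye et al. weights the candidates by their likelihoods on random halves of the sample. Take $f_1\equiv0$, $f_2\equiv1$ and $f\equiv1/L$, so that $f_2$ is eligible in Scenario 1. Let $n$ be even and $\lambda=1/(r\sigma^2)$. With probability $e^{-n\lambda L^{-r}}$ there is no claim, and the combined prediction is then at most $e^{-n\lambda/2}$. Its risk is therefore at least
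$$\frac1{qL}\exp\{n\lambda(q/2-L^{-r})\}-\frac1{qr}.$$
This grows exponentially in $n$ when $L^r>2/q$. The example lies outside the assumptions of Ye et al., and it shows that weights can decay too fast.

#### 4.1.2. Power-Weighted Aggregation

Put $\Gamma=2+1/q+8/r$, $M=e^\Gamma$ and $a(z)=(z^r-1)/r$. For $z>0$ define
$$A(z)=\begin{cases}a(z)+(z-M)_+/L&\text{in Scenario 1},\\ a(z)&\text{otherwise},\end{cases}\qquad B(z)=\min\{\max(\log z,-2/r),\Gamma\}.$$
Choose $s,\beta,\epsilon$ from Table 2, and let $\tau=\tau_0\epsilon^{\beta s-q}$ for a constant $\tau_0$. In every row, $0\le\beta\le1$ and $\beta s\le q$.

**Table 2.** Tuning parameters.

| Scenario | $s$ | $\beta$ | $\epsilon$ |
|---|---|---|---|
| 1 | $1$ | $q$ | $n^{-1/r}$ |
| 2, $p<3/2$ | $r$ | $q/r$ | $n^{-1/r}$ |
| 2, $p\ge3/2$ | $r$ | $1$ | $\min(1,K/n)^{1/q}$ |
| 3 | $r$ | $0$ | $\min(1,(\log K)/n)$ |

For a probability vector $w$, let $\Psi(w)=\sum_j\psi(w_j)$, where
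$$\psi(t)=t\log t\ \ (\beta=0),\qquad \psi(t)=-\frac{t^{1-\beta}}{\beta(1-\beta)}\ \ (0<\beta<1),\qquad \psi(t)=-\log t\ \ (\beta=1).$$
In all cases $\psi''(t)=t^{-1-\beta}$. Write $[y]_c$ for $y$ clipped to $[-c,c]$.

**Algorithm 1 (power-weighted aggregation).**

- Set $v_j=\max(f_j,\epsilon)$.
- For weights $w$, let $g_w(x)$ be the solution $g$ of
$$\sum_jw_j\,(A+B)\big(v_j(x)/g\big)=0. \tag{1}$$
- With $g=g_w(x)$, define the score of candidate $j$ on a policy $(x,y)$ as
$$\xi_j(w;x,y)=\Big[y\,g^{-q}B\big(v_j(x)/g\big)\Big]_{\tau w_j^{-\beta}}-g^rA\big(v_j(x)/g\big).$$
- For $t=1,\dots,n$, let $w_t$ maximize
$$F_t(w)=\sum_{i<t}i\,\langle w,\xi_i\rangle-8\tau t\,\Psi(w)$$
over probability vectors, and set $\xi_t=\xi(w_t;X_t,Y_t)$.
- With $\gamma_t=2t/(n(n+1))$, return $\hat f=\big(\sum_t\gamma_t\,g_{w_t}^{\,r}\big)^{1/r}$.

**Remark 2.** The function $A+B$ is continuous, strictly increasing and zero at $1$. Hence (1) has a unique root, which lies in $[\min_jv_j,\max_jv_j]\subset[\epsilon,1]$. The maximizer $w_t$ is unique, and its entries are positive because $\psi'(0+)=-\infty$. For $\beta>0$ it has the form $w_{tj}\propto(c_t-\sum_{i<t}i\xi_{ij})^{-1/\beta}$, so weights decay polynomially in the scores. Each step requires two scalar root searches.

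**Remark 3.** Several ingredients are borrowed. Power weights appear in Audibert and Bubeck (2009) and Alquier (2021). Lemma A3 is a standard argument for following the regularized leader (Orabona 2019). Time weights proportional to $t$ were used to remove a logarithm by Lacoste-Julien et al. (2012). Our comparison with a mixture of the best candidate and the method's own output is related to ideas of Audibert (2007) and van der Hoeven et al. (2023). The new parts are the link (1), the scores with weight-dependent clipping, and their analysis in Lemma A2.

**Assumption 1.**

1. The functions $f,f_1,\dots,f_K$ take values in $[0,1]$.
2. $\operatorname{Var}(Y\mid X)\le\sigma^2f(X)^p$.

Any known upper bound on these functions can be made equal to one by changing the currency unit and adjusting $\sigma^2$.

**Theorem 1.** *There are constants $\tau_0$ and $C$, depending only on $p,\sigma,L$, such that under Assumption 1, in each scenario and for all $n\ge1$ and $K\ge2$, Algorithm 1 satisfies*
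$$E\,D(f,\hat f)\le\min_{k\ \mathrm{eligible}}D(f,f_k)+C\,R(n,K).$$

### 4.2. Performance Limits of Model Combination Methods

In this subsection $X$ is uniform on $[0,1]$, and $Y$ given $X$ is Tweedie with known $p$ and $\sigma^2>0$. An estimator $\tilde f$ may be any nonnegative function computed from the data and the candidates.

**Theorem 2.** *There is $c=c(p,\sigma)>0$ with the following property. In each scenario, for every $L\ge1$ and every $K\ge2$ in the range of Table 1, there are candidates with values in $[0,1]$ such that every estimator satisfies*
$$E\,D(f,\tilde f)\ge D(f,f_k)+c\,R(n,K)$$
*for some $f$ with values in $[0,1]$ and some eligible $k$ with $D(f,f_k)<\infty$. In Scenario 1 one can take $f=f_k$. The statement also holds with all means and candidates strictly positive.*

The next result shows that the tuning must depend on the goal.

**Theorem 3.** *Let $f_1\equiv0$ and $f_2\equiv1/n$. Suppose that $E\,D(f,\tilde f)\le C_0/n$ when $f=f_1$, for a fixed $C_0>0$. Then for all large $n$ there is an $f$ with values in $[0,1]$ such that*
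$$E\,D(f,\tilde f)-D(f,f_2)\ge c\,n^{(2p-3)/(2-p)},\qquad c=c(p,\sigma,C_0)>0 .$$

## 5. Conclusions and Discussion

**Is it cheap to add candidates?** Not when predictions can approach zero. Even if one candidate is exactly right, the price is $K^{p-1}/n$, which is $\sqrt K/n$ at $p=3/2$. Each candidate may warn of risk in its own small segment where no claim has yet occurred. The combined premium must hedge against all these warnings.

**Does the Tweedie power matter?** It determines every exponent. For fixed $K$, a candidate that never severely underprices can be matched at rate $1/n$ if and only if $p\le3/2$. The threshold is the case of exponential claim sizes, where the price is $K/n$ with no logarithm.

**Can one method be optimal whatever the quality of the candidates?** No. The exponent in Theorem 3 exceeds $-r$ for every $p$, so no method is optimal in both Scenarios 1 and 3. For $p\ge3/2$, a method that is optimal in Scenario 1 is not even uniformly consistent in Scenario 3.

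Our bounds hold in expectation, and their constants are not optimized for practical use. For $K$ beyond the ranges in the first two rows of Table 1, repeating candidates and using the third row places the price between constant multiples of $n^{-r}$ and $((\log K)/n)^r$. We have not closed that logarithmic gap.

## Appendix A. Proof of Theorem 1

Here $C$ denotes constants that depend only on $p,\sigma,L$, and in particular not on $\tau_0$.

### A.1. A More General Bound

**Proposition A1.** *Suppose that Assumption 1 holds. Take $s$ and $\beta$ from Table 2 and any $\epsilon\in(0,1]$. Let $\Lambda=\log K$ if $\beta=0$, and $\Lambda=K^\beta$ otherwise. If $\tau_0$ exceeds a constant depending only on $p,\sigma,L$, then every eligible $k$ satisfies*
$$E\,D(f,\hat f)\le D(f,v_k)+C\tau\Lambda/n .$$

The formula for $d$ gives $D(f,v_k)\le D(f,f_k)+\epsilon^r/r$. The excess risk is therefore at most
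$$\epsilon^r/r+C\tau_0\,\epsilon^{\beta s-q}\Lambda/n .$$
Substituting Table 2 gives Theorem 1 when $\epsilon<1$. If $\epsilon=1$, then $\hat f=v_k\equiv1$, so the excess is at most $1/r$, while $R(n,K)\ge1$.

### A.2. Three Lemmas

Let $b(z)=(1-z^{-q})/q$, $\tilde b=\max(b,-2/r)$ and $G=A-B$. We have $b(z)<\log z<a(z)$ for $z\ne1$. Direct calculation gives
$$d(u,g)-d(u,v)=ug^{-q}\,b(v/g)-g^r a(v/g). \tag{A1}$$

**Lemma A1.** *For all $z>0$:*

1. *$B^2+\min(A^2,|A|)\le CG$.*
2. *For all sufficiently small $\eta>0$, the function $B-\eta B_+^2$ is at least $\tilde b$ everywhere and at least $\Gamma-1$ on $[M,\infty)$.*
3. *If $b(\rho)>-2/r$, then $\tilde b(\rho z)\ge b(\rho)+\rho^{-q}B(z)-CG(z)$.*

*Proof.* The function $G$ is continuous and positive except at $1$. It satisfies $G\sim\frac r2\log^2z$ at $1$, $G\to1/r$ at $0$, and $G/A\to1$ at infinity. Both $A$ and $B$ are asymptotic to $\log z$ at $1$, and $B$ is bounded. Part 1 follows by compactness.

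For $z\le1$ we have $B\le0$ and $B\ge\tilde b$. On $(1,\infty)$ the ratio $(B-b)/B^2$ is continuous and positive, with positive limits $q/2$ and $(\Gamma-1/q)/\Gamma^2$. Take $\eta$ below its infimum and below $\Gamma^{-2}$. This proves part 2.

In part 3, both $\rho^{-q}$ and $|b(\rho)|$ are at most $C$. For $z\in[1/2,2]$, use $b(\rho z)=b(\rho)+\rho^{-q}b(z)$ and $B-b\le CG$. For other $z$, $G$ is bounded away from zero and all remaining terms are bounded. ∎

Now fix $x$ and a probability vector $w$ with positive entries. Write
$$u=f(x),\quad g=g_w(x),\quad z_j=v_j(x)/g,\quad \tau_j=\tau w_j^{-\beta},\quad m=ug^{-q},$$
and let $A_j,B_j,G_j$ be the values of $A,B,G$ at $z_j$. By (1),
$$S:=\sum_jw_jA_j=-\sum_jw_jB_j=\tfrac12\sum_jw_jG_j\in[0,2/r]. \tag{A2}$$
In Scenarios 1 and 2, let $I=\mathbf 1\{u>LMg\}$, which indicates severe underpricing. In Scenario 3, let $I=0$. Put
$$U=g^rS,\qquad V=mI,\qquad Q=\sum_jw_j\Big(\xi_j+\frac{\xi_j^2}{4\tau_j}\Big),$$
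where $\xi=\xi(w;x,Y)$. Let $E_x$ denote expectation given $X=x$.

**Lemma A2.** *If $\tau_0$ is large enough, the following hold.*

*(a) $|\xi_j|\le2\tau_j$ for all $j$.*

*(b) $E_xQ\le-U/2+6V/r$.*

*(c) $E_x\xi_k\ge d(u,g)-d(u,v_k)+8V/r$ for every eligible $k$.*

*(d) In Scenario 2, if primes refer to a second weight vector $w'$ at the same $x$, then*
$$\langle w',E_x\xi\rangle+\langle w,E_x\xi'\rangle\ge-C(U+U'+V+V').$$

*Proof.* Since $A\ge-1/r$, (A2) gives $w_jA_j\le3/r$. By the definition of $A$, this implies $z_j^s\le C/w_j$. Also $z_j\le1/\epsilon$, so
$$z_j^q=z_j^{\beta s}z_j^{q-\beta s}\le C\tau_j/\tau_0 .$$
Moreover, $\tau_j\ge\tau_0$ and $g^r|A_j|\le1/r+g^rz_j\le1/r+z_j^q$.

Let $y=Yg^{-q}$. Then $E_xy=m$ and $E_xy^2\le(1+\sigma^2)\,m\,(u/g)^q$. We bound the last factor in three cases.

- In Scenario 3, $(u/g)^q\le\epsilon^{-q}=\tau_j/\tau_0$.
- In Scenarios 1 and 2 with $I=0$, $u/g\le LM$.
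- In Scenarios 1 and 2 with $j$ eligible, $u/g\le Lz_j$.

Hence, with $\eta=C/\tau_0$,
$$1/\tau_j\le\eta\quad\text{and}\quad g^r|A_j|\le\eta\tau_j\qquad\text{for all }j, \tag{A3}$$
$$E_xy^2\le\eta m\tau_j\qquad\text{if }I=0\text{ or }j\text{ is eligible}. \tag{A4}$$
We choose $\tau_0$ so that $\eta$ is as small as needed below. Let $T_j=[yB_j]_{\tau_j}$, so that $\xi_j=T_j-g^rA_j$. Clipping satisfies
$$|T_j-yB_j|\le y^2B_j^2/(4\tau_j). \tag{A5}$$

*(a)* This follows from $|T_j|\le\tau_j$ and (A3).

*(b)* We have
$$Q\le\sum_jw_j\Big(-g^rA_j+\frac{g^{2r}A_j^2}{2\tau_j}\Big)+\sum_jw_j\Big(T_j+\frac{T_j^2}{2\tau_j}\Big).$$
By (A3) and Lemma A1(1), $g^{2r}A_j^2/\tau_j\le\eta g^r\min(A_j^2,|A_j|)\le C\eta g^rG_j$. So the first sum is at most $-U+C\eta U\le-U/2$.

If $I=0$, then (A4), (A5) and Lemma A1(1) bound the expectation of the second sum by
$$m\sum_jw_j(B_j+\eta B_j^2)\le-mS+C\eta mS\le0 .$$
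If $I=1$, that expectation is at most $\frac32m\sum_jw_j|B_j|$. Since $\sum_jw_jB_j\le0$ and $B\ge-2/r$, we have $\sum_jw_j|B_j|\le4/r$. This gives the bound $6m/r$.

*(c)* If $B_j\le0$, then $T_j\ge yB_j$. Together with (A5), this shows that whenever (A4) applies,
$$E_xT_j\ge m\{B_j-\eta(B_j)_+^2\}\ge m\,\tilde b(z_j). \tag{A6}$$
If $z_k\le M$, then $I=0$ and $A_k=a(z_k)$. The claim follows from (A1) and (A6).

Suppose $z_k>M$. Then $v_k>\epsilon$, so $v_k=f_k$. In Scenario 1 this gives $g^r\{A_k-a(z_k)\}\le g^{-q}f_k/L\le m$. In the other scenarios the left side is zero. By (A6), Lemma A1(2) and $b\le1/q$,
$$E_x\xi_k\ge m(\Gamma-2)-g^ra(z_k)\ge m\,b(z_k)-g^ra(z_k)+8m/r .$$
Now apply (A1).

*(d)* Here $A=a$. Since $\sum_jw_j'v_j^r=(g')^r(1+rS')$,
$$g^r\sum_jw_j'A_j=U'+\{(g')^r-g^r\}/r .$$
Adding the symmetric identity shows that the $A$-terms contribute exactly $-(U+U')$.

For the $T$-terms, first suppose that $I=1$ or $I'=1$. By symmetry assume $g\le g'$. Then $I=1$ and $m\ge m'$. Since $T_j\ge-2y/r$, and similarly for $T_j'$, these terms contribute at least $-2(m+m')/r\ge-4V/r$.

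Now suppose that $I=I'=0$, and let $\rho=g'/g$. We claim that
$$\sum_jw_j'E_xT_j\ge m\sum_jw_j'\,\tilde b(\rho z_j')\ge m\,b(\rho)-CU'. \tag{A7}$$
The first inequality is (A6). The second is immediate if $b(\rho)\le-2/r$. Otherwise, Lemma A1(3) and (A2) give the lower bound $m\,b(\rho)-CmS'$. In this case $1/\rho\le C$, so $m\le LMg^r\le C(g')^r$, which proves (A7).

Add (A7) to its symmetric version. The leading terms cancel, because $m\,b(\rho)+m'b(1/\rho)=0$. ∎

Let $Q_t$ be the value of $Q$ at $(w_t;X_t,Y_t)$.

**Lemma A3.** *For every probability vector $w^\circ$ with $\Psi(w^\circ)<\infty$,*
$$\sum_t\gamma_t\langle w^\circ,\xi_t\rangle\le\sum_t\gamma_tQ_t+\frac{16\tau}{n+1}\Big\{\Psi(w^\circ)-\frac1n\sum_t\Psi(w_t)\Big\}.$$

*Proof.* Let $\Phi_t(w)=F_t(w)+t\langle w,\xi_t\rangle$ and $\Phi_0=0$. Let $\delta_\psi$ be the Bregman divergence of $\psi$. Since $w_t$ is an interior maximizer of $F_t$,
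$$\Phi_t(w)=F_t(w_t)+t\langle w_t,\xi_t\rangle+t\sum_j\big\{(w_j-w_{tj})\xi_{tj}-8\tau\,\delta_\psi(w_j,w_{tj})\big\}.$$
Fix $j$, and write $\omega=w_{tj}$ and $\tau_j=\tau\omega^{-\beta}$. On $(0,2\omega]$ we have $8\tau\psi''\ge2\tau_j/\omega$. The expression in braces is concave in $w_j$, and its derivative at $2\omega$ is at most $\xi_{tj}-2\tau_j\le0$ by Lemma A2(a). It is therefore maximized in $[0,2\omega]$, where it is at most
$$(w_j-\omega)\xi_{tj}-\tau_j(w_j-\omega)^2/\omega\le\omega\,\xi_{tj}^2/(4\tau_j).$$
As $F_t=\Phi_{t-1}-8\tau\Psi$, we obtain
$$\max\Phi_t\le\max\Phi_{t-1}-8\tau\Psi(w_t)+tQ_t .$$
Sum over $t$, use $\Phi_n(w^\circ)\le\max\Phi_n$, and divide by $n(n+1)/2$. ∎

### A.3. Proof of Proposition A1

Let $W=w_J$, where $J$ is independent of the data and equals $t$ with probability $\gamma_t$. Let $\bar\xi(w)=E\,\xi(w;X,Y)$. Let $\bar U,\bar V\ge0$ be the expectations of $U,V$ at weights $W$ and an independent $X$. Put
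$$\Delta=E\,D(f,g_W)-D(f,v_k).$$
Because $d(u,v)$ is convex in $v^r$, we have $E\,D(f,\hat f)-D(f,v_k)\le\Delta$.

The scores and the $Q_t$ are integrable since $\epsilon>0$, and $w_t$ is independent of $(X_t,Y_t)$. For nonrandom $w^\circ$, Lemmas A2(b) and A3 give
$$\langle w^\circ,E\bar\xi(W)\rangle\le-\frac{\bar U}2+\frac{6\bar V}r+\frac{16\tau}{n+1}Z,\qquad Z=\Psi(w^\circ)-\frac1n\sum_tE\Psi(w_t). \tag{A8}$$
Lemma A2(c) gives
$$E\bar\xi_k(W)\ge\Delta+8\bar V/r. \tag{A9}$$

**Case $\beta<1$.** Take $w^\circ=e_k$, the $k$-th unit vector. On probability vectors, $\Psi$ takes values in $[-\log K,0]$ if $\beta=0$, and in $[-K^\beta/(\beta(1-\beta)),0]$ otherwise. Thus $Z\le C\Lambda$, and (A8) and (A9) give $\Delta\le C\tau\Lambda/n$.

**Case $\beta=1$.** This occurs only in Scenario 2. Take $w^\circ=(1-\theta)e_k+\theta\,EW$. Let $W'$ be an independent copy of $W$. Integrating Lemma A2(d) gives
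$$\langle EW,E\bar\xi(W)\rangle=\tfrac12E\big\{\langle W',\bar\xi(W)\rangle+\langle W,\bar\xi(W')\rangle\big\}\ge-C(\bar U+\bar V).$$
Choose a constant $\theta\in(0,1/2]$ such that $C\theta\le1/2$ and $8(1-\theta)/r-C\theta\ge6/r$. Then (A8) and (A9) yield
$$(1-\theta)\Delta\le16\tau Z/(n+1).$$

It remains to bound $Z$. Let $\bar w=\sum_t\gamma_tw_t$, so that $E\bar w=EW$. The arithmetic–geometric mean inequality and $n!\ge(n/e)^n$ give
$$\Big(\prod_tw_{tj}\Big)^{1/n}\le(n!)^{-1/n}\,\frac1n\sum_tt\,w_{tj}\le e\,\bar w_j .$$
Taking logarithms, summing over $j$ and applying Jensen's inequality, we get
$$\frac1n\sum_tE\Psi(w_t)\ge E\Psi(\bar w)-K\ge\Psi(EW)-K .$$
Finally, $\Psi(w^\circ)\le\Psi(EW)+K\log(1/\theta)$. Hence $Z\le CK$ and $\Delta\le C\tau K/n$. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1. A Bayes Risk Bound

Divide $[0,1]$ into $n$ cells of length $1/n$, and choose $N$ disjoint groups of $H$ cells each. Draw $f$ as follows. Each group is independently *active* with probability $\theta\le1/2$. In each active group, set $f=1$ on one uniformly chosen cell. Set $f=0$ everywhere else.

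**Lemma B1.** *Let $c_0=e^{-1/\sigma^2}/2$. Averaged over this prior, every estimator has risk*
$$E\,D(f,\tilde f)\ge\frac N{qrn}\big(c_0\theta^rH^q-\theta\big).$$

*Proof.* Fix a group $\Omega$ and condition on $f$ outside it. Let $P_0$ be the law of the data when $\Omega$ is inactive, and $P_J$ the law when its cell $J$ is chosen. Let $n_J$ count the covariates in $J$, and write $n(x)=n_J$ for $x\in J$.

A response with mean one vanishes with probability $\pi=e^{-1/(r\sigma^2)}$. Hence $dP_J\ge\pi^{n_J}dP_0$ as measures. Also, $d(0,v)=v^r/r$ and $d(1,v)\ge v^{-q}/q-1/(qr)$. The Bayes risk on $\Omega$ is therefore at least
$$E_0\int_\Omega\Big\{(1-\theta)\frac{\tilde f^{\,r}}r+\frac{\theta\,\pi^{n(x)}}H\,\frac{\tilde f^{-q}}q\Big\}dx-\frac\theta{qrn}.$$
By the inequality $qs_1+rs_2\ge s_1^qs_2^r$, the integrand is at least $(1-\theta)^q(\theta\pi^{n(x)}/H)^r/(qr)$. Since $E_0n(x)=1$, Jensen's inequality gives $E_0\pi^{rn(x)}\ge e^{-1/\sigma^2}$. Integrate over $\Omega$, which has length $H/n$, and sum over the groups. ∎

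### B.2. Proof of Theorem 2

Suppose that each $f$ drawn from the prior has an eligible candidate whose deviance is at most $h/(qrn)$ times the number of active groups, where $h\ge1$. By Lemma B1, the average excess risk is at least $N(c_0\theta^rH^q-2\theta h)/(qrn)$. Take
$$\theta=(c_0/4)^{1/q}\min(1,Hh^{-1/q})\le1/2 .$$
Then $2\theta h\le c_0\theta^rH^q/2$, so some $f$ has excess risk at least
$$c\,\frac Nn\,\min\big(H^q,\ Hh^{-r/q}\big). \tag{B1}$$

**Scenarios 1 and 2.** Take $N=1$ and $H=(K-1)h$, and divide the group into $K-1$ blocks of $h$ cells. The candidates are the zero function and the indicators of the blocks. If the group is inactive, the zero candidate equals $f$. Otherwise the indicator of the block containing the chosen cell dominates $f$ and has deviance $(h-1)/(rn)\le h/(qrn)$.

- In Scenario 1, take $h=1$. Then $f$ is itself a candidate, and (B1) is at least $cK^q/n$.
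- In Scenario 2 with $p\le3/2$, take $h=\lfloor K^{q/r}\rfloor$. Then $K^{1/r}/4\le H\le K^{1/r}\le n$. Both terms in the minimum are at least $cK^{q/r}$.
- In Scenario 2 with $p\ge3/2$, take $h=\lfloor n/K\rfloor$, so that $n/4\le H\le n$. Then (B1) is at least $c\min\{n^{-r},(K/n)^{r/q}\}$. The second term is the smaller one when $K\le n^r$.

**Scenario 3.** Take $N=\lfloor\log_2K\rfloor$ and $H=\lfloor n/N\rfloor$. For each set of groups, include the candidate equal to $1/H$ on their union and zero elsewhere. Repeat candidates to reach $K$. The candidate for the set of active groups has deviance at most
$$\frac1n\Big(\frac{H^q}q+\frac{H^{1-r}}r\Big)=\frac{H^q}{qrn}$$
per active group. So we may take $h=H^q$, and (B1) is at least $c(N/n)^r$.

**Strict positivity.** Replace every mean and candidate by its maximum with $\delta>0$. Eligibility is preserved, and the deviances of the comparison candidates converge to their former values as $\delta\downarrow0$. Each new data law dominates $\pi^{n\delta^r}$ times the old one, and $d(\delta,v)\ge d(0,v)-\delta^r/(qr)$. For small $\delta$ the bounds therefore hold with $c/2$ in place of $c$. ∎

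### B.3. Proof of Theorem 3

Apply Lemma B1 with $N=1$, $H=n$ and $\theta=\{2qrC_0/(c_0n^q)\}^{1/r}$, which is at most $1/2$ for large $n$. Let $R_1$ be the average risk given that the group is active. Then
$$\frac{C_0}n+\theta R_1\ge\frac{2C_0}n-\frac\theta{qrn},\qquad\text{so}\qquad R_1\ge c\,n^{q/r-1}-\frac1{qrn}.$$
As in Scenario 3 above, $D(f,f_2)\le n^{q-1}/(qr)$ for each active $f$. This is of smaller order because $q<q/r$. Finally, $q/r-1=(2p-3)/(2-p)$. ∎
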